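\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\tr}{\intercal}
\newenvironment{proof}{\noindent\textbf{Proof. }}{\hfill$\diamond$\medskip}

\title{\textbf{The Price of Convex Information Ensembles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns set-theoretic dual control of linear systems with compact convex constraint and uncertainty sets. Polytopic dual control optimizes over information ensembles that are convex, meaning closed under Minkowski averages. With exact state measurements, this restriction does not affect feasibility. Under output feedback it does, and we determine its worst-case cost. If origin-symmetric state and control constraints can be met by an information tube on the horizon $N$, they can be met by a convex tube after enlarging them by the factor $2\lfloor N/2\rfloor+1$. No smaller factor works in all dimensions, even for time-invariant systems with symmetric polytopic data. For control invariant ensembles, no dimension-free factor exists. If non-symmetric uncertainty sets are allowed, the worst-case factor grows at least like $n^{1/10}$ with the number $n$ of states. All lower bounds hold for every choice of polytopic templates.
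\end{abstract}

\section{Introduction}
Robust state-feedback design for linear systems with convex constraints rests on a simple fact: the convex hull of a feasible robust control invariant set is again feasible and invariant~\cite{Blanchini,Gutman}. One can therefore search over convex sets, assign controls to their vertices, and interpolate.

Houska~\cite{Houska} has carried this strategy over to output feedback. There, states are replaced by information sets, and sets of states by collections of information sets, called information ensembles. Controls are assigned to finitely many extreme polytopes and interpolated along their Minkowski averages. This leads to a convex optimization problem, which involves two kinds of restrictions:
\begin{enumerate}
\item[i.] The ensembles and their measurement updates are represented by finite templates. The designer can refine this representation.
\item[ii.] Each ensemble contains the Minkowski averages of its elements. This restriction is the same for all templates.
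\end{enumerate}
The current paper asks whether the second restriction has a price and, if so, how high it can be.

\subsection{Literature Review}
Feedback based on sets of possible states goes back to Witsenhausen~\cite{Witsenhausen} and to Bertsekas and Rhodes~\cite{Bertsekas}. Artstein and Rakovi\'c~\cite{Artstein} analyze invariant collections of such sets. The closest earlier work is~\cite{Houska}, which introduces information ensembles, shows that the shapes of reachable information sets are independent of the control law, and discretizes ensembles by configuration-constrained polytopes~\cite{Villanueva}. That article presents its discretization as a conservative approximation, without bounding the loss. Recently, Houska, M\"uller, and Villanueva~\cite{Universal} proved that suitable classes of configuration-constrained polytopes approximate every compact convex set to any prescribed relative accuracy. This settles the approximation of individual sets. To the best of our knowledge, the effect of imposing convexity on a collection of information sets has not been analyzed.

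A related line of work concerns affine policies~\cite{BenTal,Goulart}. These can be suboptimal even with full information~\cite{Bertsimas,Stoorvogel}. Such results do not answer our question, because convex ensembles support nonlinear control laws and lose nothing if the state is measured exactly.

\subsection{Contribution}
The paper makes three contributions.

\medskip\noindent
\textbf{Convexification of Information Tubes.} For compact convex data, every feasible information tube can be replaced by a convex one. At time $k$, each constraint set $\mathbb K$ needs to be enlarged to at most $\mathbb K+\lfloor k/2\rfloor(\mathbb K-\mathbb K)$. For symmetric constraints and the horizon $N$, this is a factor of at most $2\lfloor N/2\rfloor+1$, whatever the dimension and the dynamics are.

\medskip\noindent
\textbf{Sharpness.} The worst-case factor over all dimensions is exactly $2\lfloor N/2\rfloor+1$; that is, $1,3,3,5,5,\ldots$ for $N=1,2,3,\ldots$ It is approached by time-invariant systems with symmetric polytopic data. The same systems show that convex control invariant ensembles can be arbitrarily conservative. Thus, refining the templates cannot make polytopic dual control exact in general.

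\medskip\noindent
\textbf{Dependence on the Dimension.} The sharp examples are large, but the effect is not confined to large systems. Convexity can destroy feasibility for a noise-free system with three states, one input, one output, and a terminal constraint. Moreover, a family with non-symmetric disturbance sets and at most $12L^5$ states requires a factor of at least $\sqrt L/2$.

\subsection{Overview}
\begin{itemize}
\item Section~\ref{sec:tubes} recalls information tubes and relates them to feedback policies.
\item Section~\ref{sec:convex} defines the price of convexity and presents the three-state example.
\item Section~\ref{sec:upper} establishes the upper bound, see Theorem~\ref{thm:upper}.
\item Section~\ref{sec:sharp} shows that this bound is sharp, see Theorem~\ref{thm:sharp} and Corollary~\ref{cor:invariant}.
\item Section~\ref{sec:dimension} derives a lower bound in terms of the dimension, see Theorem~\ref{thm:dimension}.
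\item Section~\ref{sec:conclusions} concludes the paper.
\end{itemize}

\subsection{Notation}
Sums and differences of sets are taken elementwise; in particular, $X-X=\{x-x'\mid x,x'\in X\}$. A set $X$ is called symmetric if $X=-X$. Polytopes may have empty interior. Limits of compact sets refer to the Hausdorff distance. We write $[d]=\{1,\ldots,d\}$.

\section{Information Tubes}
\label{sec:tubes}
This section recalls the framework of~\cite{Houska}. Time-varying data are admitted, because they simplify the constructions below.

\subsection{Constrained Linear Systems}
We consider systems of the form
\begin{equation}
\label{eq:sys}
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad \eta_k=C_kx_k+v_k,\qquad k=0,\ldots,N-1,
\end{equation}
with state $x_k\in\mathbb R^n$. The dimensions of the input $u_k$ and the measurement $\eta_k$ may depend on $k$. The uncertainties satisfy $x_0\in X_0$, $w_k\in\mathbb W_k$, and $v_k\in\mathbb V_k$. The constraints are $u_k\in\mathbb U_k$ for $k<N$ and $x_k\in\mathbb X_k$ for $k\le N$. Throughout the paper, all these sets are nonempty, compact, and convex.

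These data are called a \emph{problem}. A problem is polytopic if all its sets are polytopes, and time-invariant if none of its data depends on $k$. It has symmetric constraints if all $\mathbb X_k$ and $\mathbb U_k$ are symmetric. It is fully symmetric if $X_0$, $\mathbb W_k$, and $\mathbb V_k$ are symmetric, too.

\subsection{Ensembles and Tubes}
An \emph{information ensemble} is a closed collection of compact subsets of $\mathbb R^n$ that contains all compact subsets of its elements. The empty set satisfies all conditions below trivially and is ignored in the proofs. The sensor is represented by the ensemble
\[
\mathfrak V_k\ \defeq\ \{X\subseteq\mathbb R^n\text{ compact}\mid \exists\eta:\ \eta-C_kX\subseteq\mathbb V_k\}
\]
of sets that are consistent with a single measurement. It is translation invariant and contains all singletons.

\begin{definition}
A sequence of information ensembles $\mathfrak X_0,\ldots,\mathfrak X_N$ is a feasible tube if
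\begin{enumerate}
\item[\rm(T1)] $X_0\in\mathfrak X_0$,
\item[\rm(T2)] for all $k<N$ and $X\in\mathfrak X_k\cap\mathfrak V_k$, there is a $u\in\mathbb U_k$ with $A_kX+B_ku+\mathbb W_k\in\mathfrak X_{k+1}$, and
\item[\rm(T3)] $X\subseteq\mathbb X_k$ for all $k\le N$ and $X\in\mathfrak X_k$.
\end{enumerate}
A problem is feasible if it admits a feasible tube. For time-invariant data, an ensemble containing a nonempty set is feasible and control invariant if the associated constant sequence satisfies {\rm(T2)} and {\rm(T3)}.
\end{definition}
We call $A_kX+B_ku+\mathbb W_k$ the successor of $X$ under $u$.

\subsection{Feedback Policies}
Let $G_k$ be the set of pairs $(h,x_k)$, with $h=(\eta_0,\ldots,\eta_{k-1})$, that~\eqref{eq:sys} can generate with zero inputs. As a linear image of a product of uncertainty sets, $G_k$ is compact and convex. Let $H_k$ be its projection onto $h$. The uncontrolled prior and posterior information sets are
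\[
E_k(h)\defeq\{x\mid(h,x)\in G_k\},\qquad
E_k(h|\eta)\defeq\{x\in E_k(h)\mid\eta-C_kx\in\mathbb V_k\}.
\]
They satisfy $E_0=X_0$ and
\begin{equation}
\label{eq:recursion}
E_{k+1}(h,\eta)=A_kE_k(h|\eta)+\mathbb W_k .
\end{equation}
Suppose that $X\in\mathfrak V_k$ is nonempty and $X\subseteq E_k(h)+c$. Since $X-c\in\mathfrak V_k$, there is an $\eta$ with $X-c\subseteq E_k(h|\eta)$. Then $(h,\eta)\in H_{k+1}$ and, for all $u$,
\begin{equation}
\label{eq:successor}
A_kX+B_ku+\mathbb W_k\ \subseteq\ E_{k+1}(h,\eta)+A_kc+B_ku .
\end{equation}

A feasible tube yields an output-feedback policy that meets the constraints: one applies (T2) to the current posterior information set. The following converse allows us to verify feasibility by writing down a policy.

\begin{lemma}
\label{lem:policy}
A polytopic problem is feasible if some policy $u_k=\pi_k(\eta_0,\ldots,\eta_k)$ satisfies the constraints for all realizations of the uncertainty.
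\end{lemma}

\begin{proof}
By superposition, the closed-loop state is the uncontrolled state plus an offset $c_k$, where $c_0=0$ and $c_{k+1}=A_kc_k+B_ku_k$. By induction, $c_k=c_k(h)$ and $u_k=u_k(h,\eta)$ are functions of the uncontrolled measurements, also known as purified outputs~\cite{BenTal}. Let $\Gamma_k$ be the closure of the graph of $c_k$ over $H_k$. Let $\mathfrak X_k$ consist of the compact subsets of the sets $E_k(h)+c$ with $(h,c)\in\Gamma_k$. This collection is closed, since $G_k$ and $\Gamma_k$ are compact, and (T1) holds.

We use the following consequence of Hoffman's error bound~\cite{Hoffman}. If $P$ is a polytope, $T$ is linear, $p\in P$, and $h^r\in TP$ converges to $Tp$, then there are $p^r\in P$ with $Tp^r=h^r$ and $p^r\to p$.

Fix $(h,c)=\lim_r(h^r,c_k(h^r))\in\Gamma_k$. Applied to the projection $G_k\to H_k$, the above fact shows that each point of $E_k(h)+c$ is a limit of points of $E_k(h^r)+c_k(h^r)\subseteq\mathbb X_k$. This proves (T3). Next, let $X\in\mathfrak V_k$ be a subset of $E_k(h)+c$, and choose $\eta$ as in~\eqref{eq:successor}. Applied to $H_{k+1}\to H_k$, the same fact yields $\eta^r\to\eta$ with $(h^r,\eta^r)\in H_{k+1}$. A subsequence of $u_k(h^r,\eta^r)$ converges to some $u\in\mathbb U_k$. Then $((h,\eta),A_kc+B_ku)\in\Gamma_{k+1}$, and (T2) follows from~\eqref{eq:successor}.
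\end{proof}

\section{Convex Ensembles}
\label{sec:convex}
This section introduces the restriction under study and explains why it matters.

\subsection{The Price of Convexity}
\begin{definition}
An ensemble $\mathfrak X$ is convex if $\theta X+(1-\theta)X'\in\mathfrak X$ for all $X,X'\in\mathfrak X$ and all $\theta\in(0,1)$. A tube is convex if all its ensembles are convex.
\end{definition}

The polytopic ensembles in~\cite[Section~6]{Houska} consist of the compact subsets of the polytopes $P(y)=\{x\mid Yx\le y\}$, where $y$ ranges over a polytope. They are convex for every choice of templates, because
\[
\theta P(y)+(1-\theta)P(y')\ \subseteq\ P(\theta y+(1-\theta)y').
\]
Feasible affine policies give rise to convex tubes, too: for them, the sets $\Gamma_k$ in the proof of Lemma~\ref{lem:policy} are convex.

For symmetric constraints, a tube or an invariant ensemble is called \emph{$\rho$-feasible} if it is feasible for the constraint sets $\rho\mathbb X_k$ and $\rho\mathbb U_k$. By linearity, enlarging the constraints in this way is equivalent to dividing all uncertainty sets by $\rho$.

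\begin{definition}
The price of convexity of a feasible problem with symmetric constraints is
\[
\rho_{\mathrm{cvx}}\ \defeq\ \inf\{\rho\ge1\mid\text{a convex $\rho$-feasible tube exists}\}.
\]
\end{definition}

\begin{remark}
The set of feasible policies, written as functions of the uncontrolled measurements, is always convex. That property concerns averages of two policies along the same measurement history. A convex ensemble must also contain averages of information sets from different histories.
\end{remark}

\subsection{A Tutorial Example}
\label{sec:example}
Let $N=2$, $\mathbb W_k=\{0\}$, $\mathbb V_k=\{0\}$, $\mathbb U_k=[-9,9]$, and
\[
A=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}0\\1\\0\end{pmatrix},\qquad C=(1\ \ 0\ \ 0).
\]
The initial set is the tetrahedron
\[
X_0=\{(t,r,s)\mid 2+|t+r|\le s\le4-|t-r|\},
\]
on which $|t|,|r|\le1$. The state constraints are
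\begin{align*}
\mathbb X_0=\mathbb X_1&=\{z\in[-9,9]^3\mid |z_1|\le z_2+z_3\}\ \supseteq\ X_0,\\
\mathbb X_2&=\{z\in[-9,9]^3\mid 3z_1-6\le z_2\le z_1\}.
\end{align*}
With $p=s+u_0$, the next two states are $(r,p,0)$ and $(p,u_1,0)$. The measurements are $\eta_0=t$ and $\eta_1=r$. The policy
\[
u_0=|t|-2,\qquad u_1=|t|+|t+r|
\]
satisfies $|r|\le u_1\le p\le3$ and $3p-6\le3|t|-3|t-r|\le u_1$. Thus, the problem is feasible by Lemma~\ref{lem:policy}.

Now suppose that a convex feasible tube exists. The two edges $\{(\pm1,r,3\pm r)\mid|r|\le1\}$ of $X_0$ belong to $\mathfrak X_0\cap\mathfrak V_0$. Hence, $\mathfrak X_1$ contains two segments of the form
\[
\{(r,\,p^\pm\pm r,\,0)\mid|r|\le1\},
\]
and the constraint $\mathbb X_1$ forces $p^\pm\ge2$. Their Minkowski average contains the segment $\{0\}\times[\bar p-1,\bar p+1]\times\{0\}$, where $\bar p=(p^++p^-)/2\ge2$. This segment belongs to $\mathfrak V_1$. Consequently, a single input must satisfy $3(\bar p+1)-6\le u_1\le\bar p-1$, which requires $\bar p\le1$. This is a contradiction.

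The reason for this failure is that the next measurement identifies the state on each of the two segments, but not on their average.

\subsection{Intrinsic Convexity}
Convexity causes no difficulty as long as one disregards the positions of the information sets. In order to make this precise, we define
\[
\mathfrak T_k\ \defeq\ \{X\text{ compact}\mid\exists h\in H_k,\ \exists c\in\mathbb R^n:\ X\subseteq E_k(h)+c\}.
\]
The last two statements of the next lemma are a form of the intrinsic separation principle~\cite[Theorem~1]{Houska}.

\begin{lemma}
\label{lem:intrinsic}
The following statements hold.
\begin{enumerate}
\item $\mathfrak T_k$ is a convex information ensemble.
\item Every successor of a set in $\mathfrak T_k\cap\mathfrak V_k$, under any input, belongs to $\mathfrak T_{k+1}$.
\item If $\mathfrak X_0,\ldots,\mathfrak X_N$ is a feasible tube, every set in $\mathfrak T_k$ has a translate in $\mathfrak X_k$.
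\end{enumerate}
\end{lemma}

\begin{proof}
If nonempty sets $X^r\subseteq E_k(h^r)+c^r$ converge to $X$, then $(h^r,c^r)$ is bounded. Any cluster point $(h,c)$ satisfies $X\subseteq E_k(h)+c$, as $G_k$ is compact. Thus, $\mathfrak T_k$ is closed. It is convex, because the convexity of $G_k$ implies
\[
\theta E_k(h)+(1-\theta)E_k(h')\ \subseteq\ E_k(\theta h+(1-\theta)h').
\]
The second statement follows from~\eqref{eq:successor}. The third follows by induction from (T1). Namely, if $E_k(h)+c\in\mathfrak X_k$, then $E_k(h|\eta)+c\in\mathfrak X_k\cap\mathfrak V_k$. By (T2) and~\eqref{eq:recursion}, a translate of $E_{k+1}(h,\eta)$ belongs to $\mathfrak X_{k+1}$.
\end{proof}

\section{Convexification of Information Tubes}
\label{sec:upper}
The goal of this section is to turn an arbitrary feasible tube into a convex one. The construction alternates between two control laws. At odd times, one picks a point of the information set and treats it as if it were the state. At even times, one translates the information set into the original tube and uses the original control law. The first of these steps is related to the classical observation that any point consistent with the data is an optimal estimate up to a factor of two~\cite{Traub}. Because of the second, a loss is incurred only at every other time.

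\begin{theorem}
\label{thm:upper}
Every feasible problem admits a convex tube that is feasible for the constraint sets
\[
\mathbb X_k+\lfloor k/2\rfloor(\mathbb X_k-\mathbb X_k)
\qquad\text{and}\qquad
\mathbb U_k+\lfloor k/2\rfloor(\mathbb U_k-\mathbb U_k).
\]
In particular, if the constraints are symmetric, then $\rho_{\mathrm{cvx}}\le2\lfloor N/2\rfloor+1$.
\end{theorem}

\begin{proof}
The proof has three parts. The first defines the new tube, and the other two verify (T2) and (T3) at even and at odd times.

\medskip\noindent\textit{Part I.}
Let $\mathfrak X_0,\ldots,\mathfrak X_N$ be a feasible tube, and set
\[
R_k\defeq\mathrm{conv}\{x\mid\{x\}\in\mathfrak X_k\},\qquad D_k\defeq R_k-R_k.
\]
The set $R_k\subseteq\mathbb X_k$ is compact and contains every element of $\mathfrak X_k$. Applying (T2) to singletons and taking convex combinations gives
\begin{equation}
\label{eq:R}
\forall x\in R_k,\ \exists u\in\mathbb U_k:\qquad A_kx+B_ku+\mathbb W_k\subseteq R_{k+1}.
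\end{equation}
We subtract two such relations, using the same disturbance in both, and multiply by $\ell\ge0$. This yields
\begin{equation}
\label{eq:D}
\forall c\in\ell D_k,\ \exists u\in\ell(\mathbb U_k-\mathbb U_k):\qquad A_kc+B_ku\in\ell D_{k+1}.
\end{equation}
Let $\mathfrak Y_0$ consist of the compact subsets of $X_0$. For $\ell=0,1,\ldots$, define
\begin{align*}
\mathfrak Y_k&\defeq\{X\in\mathfrak T_k\mid X\subseteq R_k+\ell D_k\}
&&\text{if }k=2\ell+1,\\
\mathfrak Y_k&\defeq\{X\in\mathfrak T_k\mid\exists s\in R_k+\ell D_k:\ X\cup\{s\}\in\mathfrak T_k\}
&&\text{if }k=2\ell+2.
\end{align*}
These are convex information ensembles, because $\mathfrak T_k$ is one and $R_k+\ell D_k$ is compact and convex. For even $k$, note that a Minkowski average of $X\cup\{s\}$ and $X'\cup\{s'\}$ contains both the average of $X$ and $X'$ and the average of $s$ and $s'$. Condition (T1) holds, and $\mathfrak Y_k\subseteq\mathfrak T_k$ for all $k$. By Lemma~\ref{lem:intrinsic}, all successors of sets in $\mathfrak Y_k\cap\mathfrak V_k$ belong to $\mathfrak T_{k+1}$.

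\medskip\noindent\textit{Part II.}
Let $k=2\ell$ and $X\in\mathfrak Y_k$. We claim that
\begin{equation}
\label{eq:split}
X=Y+c\qquad\text{with}\qquad Y\in\mathfrak X_k,\quad c\in\ell D_k.
\end{equation}
For $k=0$, take $c=0$. Otherwise, there is an $s\in R_k+(\ell-1)D_k$ with $X\cup\{s\}\in\mathfrak T_k$. Lemma~\ref{lem:intrinsic} provides a $c$ with $(X\cup\{s\})-c\in\mathfrak X_k$. Thus, $X-c\in\mathfrak X_k$ and $s-c\in R_k$. It follows that
\[
c\in R_k+(\ell-1)D_k-R_k=\ell D_k,
\]
which proves~\eqref{eq:split}. In particular, $X\subseteq R_k+\ell D_k$ satisfies the enlarged state constraint.

If $k<N$ and $X\in\mathfrak V_k$, then $Y\in\mathfrak V_k$. We add the input that (T2) assigns to $Y$ and the input that~\eqref{eq:D} assigns to $c$. Their sum lies in $\mathbb U_k+\ell(\mathbb U_k-\mathbb U_k)$. The associated successor of $X$ is contained in $R_{k+1}+\ell D_{k+1}$ and, hence, belongs to $\mathfrak Y_{k+1}$.

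\medskip\noindent\textit{Part III.}
Let $k=2\ell+1$. The enlarged state constraint holds by the definition of $\mathfrak Y_k$. For $k<N$ and $X\in\mathfrak Y_k\cap\mathfrak V_k$, pick any $x\in X\subseteq R_k+\ell D_k$. By~\eqref{eq:R} and~\eqref{eq:D}, there is a $u\in\mathbb U_k+\ell(\mathbb U_k-\mathbb U_k)$ with
\[
A_kx+B_ku+\mathbb W_k\subseteq R_{k+1}+\ell D_{k+1}.
\]
The successor $X^+$ of $X$ under $u$ therefore contains a point $s\in R_{k+1}+\ell D_{k+1}$. Since $X^+\cup\{s\}=X^+\in\mathfrak T_{k+1}$, we have $X^+\in\mathfrak Y_{k+1}$.

The last statement of the theorem follows because $\mathbb K-\mathbb K=2\mathbb K$ for symmetric convex sets $\mathbb K$.
\end{proof}

\begin{remark}
If the state is measured exactly, all nonempty sets in $\mathfrak V_k$ are singletons. By~\eqref{eq:R}, the compact subsets of the sets $R_k$ then form a convex feasible tube, and no enlargement is needed.
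\end{remark}

\section{Sharpness}
\label{sec:sharp}
This section shows that the factor in Theorem~\ref{thm:upper} cannot be improved.

\subsection{Time-Invariant Realizations}
It is sufficient to construct time-varying examples. The reason is a standard shift construction, in which the disturbance starts a new copy of the given problem at each time.

\begin{lemma}
\label{lem:shift}
Consider a feasible polytopic problem with $n$ states, horizon $N$, symmetric constraints, and $\mathbb W_k=\{0\}$. There are time-invariant polytopic data with $(N+1)n$ states, symmetric constraints, and an initial set $\hat X_0$ such that the following statements hold.
\begin{enumerate}
\item There is a feasible control invariant ensemble containing $\hat X_0$. In particular, the new problem is feasible on every horizon.
\item If the new data admit a convex $\rho$-feasible tube on a horizon of at least $N$, or a convex $\rho$-feasible control invariant ensemble, then the original problem admits a convex $\rho$-feasible tube.
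\end{enumerate}
If the original problem is fully symmetric, so is the new one.
\end{lemma}

\begin{proof}
The new state has blocks $x^0,\ldots,x^N\in\mathbb R^n$, and the new system is
\[
(x^0)^+=w\in X_0,\qquad (x^{k+1})^+=A_kx^k+B_ku^k,\qquad \eta^k=C_kx^k+v^k\qquad(k<N).
\]
Its state constraint, control constraint, and measurement error sets are the products of the original ones. We set $\hat X_0=X_0\times\{0\}\times\cdots\times\{0\}$.

For the first statement, take a feasible tube of the original problem and add the set $\{0\}$ to each $\mathfrak X_k$. The tube remains feasible, as all constraint sets contain zero. Consider the ensemble of all compact sets whose projection onto block $k$ belongs to $\mathfrak X_k$ for every $k$. It contains $\hat X_0$ and satisfies (T3). It satisfies (T2), because we can choose $u^k$ by applying (T2) to the $k$-th projection.

For the second statement, call a product set $k$-thin if all its factors, except possibly the $k$-th, are singletons. Let $\hat{\mathfrak X}_k$ denote the given tube or the constant sequence of invariant ensembles. In both cases, $\hat{\mathfrak X}_0$ contains a $0$-thin set with factor $X_0$: either $\hat X_0$ or the successor of a singleton. Let $\mathfrak Y_k$ consist of the $k$-th factors of the $k$-thin sets in $\hat{\mathfrak X}_k$. This collection is convex and contains the compact subsets of its elements. It is closed, since the singletons range over a compact set. Moreover, (T1) holds, and (T3) holds for $\rho\mathbb X_k$.

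If $Y\in\mathfrak Y_k\cap\mathfrak V_k$, an associated $k$-thin set is consistent with a single measurement. It therefore has a successor in $\hat{\mathfrak X}_{k+1}$ under an input with $u^k\in\rho\mathbb U_k$. Replacing the factor $X_0$ of this successor by one of its points gives a $(k+1)$-thin set with factor $A_kY+B_ku^k$. This proves (T2).
\end{proof}

\subsection{A Control Problem on a Tree}
Fix integers $L\ge1$ and $M\ge4L$, and set
\[
N=2L,\qquad\delta=1/M,\qquad m=M^2,\qquad d=M^3,\qquad\tau_j=\delta\,m^{1-j}.
\]
Words $s\in[d]^j$ are regarded as the nodes at depth $j$ of a tree, whose leaves are the words of length $L+1$. For a vector $e$ indexed by the leaves, $e|_s$ is obtained by setting all entries to zero whose index does not start with $s$. The sum of the entries of $e|_s$ is denoted by $e(s)$ and called the mass of $s$. For a set $S$ of nodes of equal depth, we write $e(S)=\sum_{s\in S}e(s)$. The sum of all entries of $e$ is denoted by $\Sigma e$.

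The state $x=(e,a_1,\ldots,a_L)$ consists of $L+1$ such vectors, and the input $u$ is another one. There are no disturbances, and
\[
X_0=\{(e,0,\ldots,0)\mid\|e\|_1\le1\}.
\]
Round $j\in[L]$ consists of two steps.
\begin{itemize}
\item At time $2j-2$, the masses $e(s)$, $s\in[d]^j$, are measured exactly. The input acts by $e\leftarrow e-u$ and $a_j\leftarrow a_j+u$.
\item At time $2j-1$, the measurement is $e+v$, where $\|v|_s\|_1\le m^{-j}$ for all $s\in[d]^j$. The input must satisfy $\Sigma u=0$ and acts by $e\leftarrow e-u$.
\end{itemize}
At all times, we require $\|x\|_1\le6$ and $\|u\|_1\le6$. The remaining constraints are
\begin{align}
\label{eq:threshold}
\forall s\in[d]^j,\quad|e(s)|&\le\tau_j&&\text{at time }2j-1,\\
\label{eq:terminal}
\|x\|_1&\le1+4L\delta&&\text{at time }2L.
\end{align}
This \emph{tree problem} is polytopic and fully symmetric.

Its mechanism is as follows. The first input of each round is recorded in $a_j$ and has to be paid for in~\eqref{eq:terminal}. A payment is needed only at nodes of large mass. Below such a node, the second measurement is accurate enough to remove almost all of $e$ for free. Thus, each unit of mass is paid for only once. In a Minkowski average of $m$ scenarios, however, the payments remain while the masses drop to the noise level. The same mass then has to be paid for again.

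\begin{lemma}
\label{lem:treeFeasible}
The tree problem is feasible.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:policy}, it is sufficient to construct a policy. We show by induction that $\|x_{2j}\|_1\le1+4j\delta\le2$ can be maintained. For each node $s$, let $b_s$ be the unit vector of a fixed leaf below $s$. At time $2j-2$, the controller knows the set
\[
I=\{s\in[d]^j\mid|e(s)|>\tau_j\},\qquad\text{which satisfies}\quad|I|\le2/\tau_j.
\]
It applies $u=\sum_{s\in I}e(s)b_s$. Then $\|u\|_1\le\sum_{s\in I}\|e|_s\|_1\le2$ and $\|x_{2j-1}\|_1\le6$. The vector $e'=e-u$ satisfies $e'(s)=0$ for $s\in I$, so that~\eqref{eq:threshold} holds. After measuring $\eta=e'+v$, the controller applies
\[
u'=\sum_{s\in I}\big(\eta|_s-\eta(s)b_s\big),
\]
which satisfies $\Sigma u'=0$. Below the nodes $s\in[d]^j\setminus I$, the vector $e''=e'-u'$ coincides with $e$. For $s\in I$, we have $e''|_s=v(s)b_s-v|_s$, whose norm is at most $2m^{-j}$. Consequently,
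\[
\|x_{2j}\|_1\le\|x_{2j-2}\|_1-\sum_{s\in I}\|e|_s\|_1+\|u\|_1+2|I|m^{-j}
\le\|x_{2j-2}\|_1+4\delta .
\]
Finally, $\|u'\|_1\le\|e'\|_1+\|e''\|_1\le4+2$. Thus, all constraints hold.
\end{proof}

\begin{lemma}
\label{lem:treeConvex}
If the tree problem admits a convex $\rho$-feasible tube with $\rho\ge1$, then
\[
\rho\ \ge\ \frac{2L+1}{1+60L\delta}\,.
\]
\end{lemma}

\begin{proof}
For a nonempty set $S$ of nodes of equal depth, define
\[
K(S)\defeq\{\omega\ge0\mid\Sigma\omega=1,\ \ \omega(s)=1/|S|\text{ for all }s\in S\}.
\]
For $i\in[d]$, let $Si=\{si\mid s\in S\}$ be the set of $i$-th children of $S$. Note that $K(Si)\subseteq K(S)$. The first part of the proof finds a set in the tube for which a payment has been made in every round. The second part adds up these payments.

\medskip\noindent\textit{Part I.}
We construct, for $j=0,\ldots,L$, sets $S_j\subseteq[d]^j$ with $|S_j|=m^j$ and vectors $q_j$, as well as vectors $a_1,\ldots,a_L$, such that
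\begin{gather}
\label{eq:Z}
Z_j\defeq\{(\omega-q_j,a_1,\ldots,a_j,0,\ldots,0)\mid\omega\in K(S_j)\}\in\mathfrak X_{2j},\\
\label{eq:payments}
\Sigma q_j=\Sigma a_1+\cdots+\Sigma a_j,\qquad\text{and}\qquad a_l(S_l)\ge1-14\rho\delta\quad\text{for }1\le l\le j .
\end{gather}
Note that~\eqref{eq:Z} and the state constraints imply $\|q_j\|_1\le1+6\rho\le7\rho$. For $j=0$, we take the root and $q_0=0$.

Suppose that $S=S_{j-1}$ and $q=q_{j-1}$ have been constructed. For each $i\in[d]$, consider the subset of $Z_{j-1}$ on which $\omega\in K(Si)$. All masses at depth $j$ are constant on this subset, so it belongs to $\mathfrak V_{2j-2}$. By (T2), there is an input $u^i$ with $\|u^i\|_1\le6\rho$ and
\begin{equation}
\label{eq:branches}
\{(\omega-q-u^i,a_1,\ldots,a_{j-1},u^i,0,\ldots,0)\mid\omega\in K(Si)\}\in\mathfrak X_{2j-1}.
\end{equation}
Summing the scaled constraint~\eqref{eq:threshold} over the $m^{j-1}$ nodes in $Si$ gives $u^i(Si)\ge1-\rho\delta-q(Si)$. The sets $Si$ are disjoint, and hence
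\[
\frac1d\sum_{i=1}^du^i(Si)\ \ge\ 1-\rho\delta-\frac{7\rho}{d}\ \ge\ 1-8\rho\delta .
\]
The mean of $\frac1m\sum_{i,i'\in J}u^i(Si')$ over all $m$-element subsets $J\subseteq[d]$ equals
\[
\frac1d\sum_iu^i(Si)+\frac{m-1}{d(d-1)}\sum_{i\ne i'}u^i(Si')
\ \ge\ 1-8\rho\delta-6\rho\,\frac{m-1}{d-1}\ \ge\ 1-14\rho\delta .
\]
Choose a subset $J$ that attains at least this mean, and set
\[
S_j=\bigcup_{i\in J}Si,\qquad a_j=\frac1m\sum_{i\in J}u^i .
\]
Then $a_j(S_j)\ge1-14\rho\delta$. Splitting a vector into its parts below the sets $Si$ shows that $K(S_j)=\frac1m\sum_{i\in J}K(Si)$. Since $\mathfrak X_{2j-1}$ is convex, it contains the Minkowski average of the sets~\eqref{eq:branches} over $J$, which is
\[
\{(\omega-q-a_j,a_1,\ldots,a_j,0,\ldots,0)\mid\omega\in K(S_j)\}.
\]
Every $\omega\in K(S_j)$ satisfies $\|\omega|_s\|_1\le m^{-j}$ for all $s\in[d]^j$. Thus, this whole set is consistent with the measurement $-q-a_j$. By (T2), it has a successor in $\mathfrak X_{2j}$ under an input $u$ with $\Sigma u=0$. Setting $q_j=q+a_j+u$ completes the induction.

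\medskip\noindent\textit{Part II.}
Choose $i\in[d]$ with $q_L(S_Li)\le7\rho/d$, set $S_{L+1}=S_Li$, and pick any $\omega\in K(S_{L+1})$. With the abbreviation $a_{L+1}=\omega-q_L$, the point $(a_{L+1},a_1,\ldots,a_L)$ lies in $Z_L$. By~\eqref{eq:payments} and the choice of $i$,
\[
\Sigma a_1+\cdots+\Sigma a_{L+1}=1
\qquad\text{and}\qquad a_j(S_j)\ge1-14\rho\delta\quad\text{for all }j\in[L+1].
\]
Every vector $a$ satisfies $\|a\|_1\ge a(S)-(\Sigma a-a(S))$ for every set $S$ of nodes of equal depth. Therefore, the scaled constraint~\eqref{eq:terminal} yields
\[
\rho(1+4L\delta)\ \ge\ \sum_{j=1}^{L+1}\|a_j\|_1\ \ge\ 2(L+1)(1-14\rho\delta)-1 .
\]
The statement follows, since $4L+28(L+1)\le60L$.
\end{proof}

\subsection{The Exact Price}
The main result of this paper follows by combining the above lemmas with Theorem~\ref{thm:upper}.

\begin{theorem}
\label{thm:sharp}
For every $N\ge1$, the supremum of $\rho_{\mathrm{cvx}}$ over all feasible problems with horizon $N$, symmetric constraints, and arbitrary dimensions is
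\[
2\lfloor N/2\rfloor+1 .
\]
The supremum over the time-invariant, polytopic, and fully symmetric problems in this class is the same.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound and settles the case $N=1$. For $N\ge2$, set $L=\lfloor N/2\rfloor$. By Lemma~\ref{lem:treeFeasible}, we can apply Lemma~\ref{lem:shift} to the tree problem. The resulting problem is time-invariant, polytopic, fully symmetric, and feasible on the horizon $N$. By Lemma~\ref{lem:treeConvex}, it satisfies $\rho_{\mathrm{cvx}}\ge(2L+1)/(1+60L/M)$. It remains to let $M\to\infty$.
\end{proof}

\begin{corollary}
\label{cor:invariant}
For every $\rho\ge1$, there is a time-invariant system with fully symmetric polytopic data that admits a feasible control invariant ensemble, but no convex $\rho$-feasible control invariant ensemble.
\end{corollary}

\begin{proof}
Choose an integer $L\ge\rho$ and $M=60L$. By Lemma~\ref{lem:treeConvex}, the tree problem has no convex $\rho$-feasible tube. The claim follows from Lemmas~\ref{lem:shift} and~\ref{lem:treeFeasible}.
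\end{proof}

\section{Dependence on the Dimension}
\label{sec:dimension}
The tree problem has $(L+1)d^{L+1}$ states. This leaves open whether the price of convexity is at most polylogarithmic in the dimension. The next theorem excludes such a bound for general convex uncertainty sets. Its construction replaces the distribution on the leaves by its first and second moments. The feasible policy is a thresholded variant of matching pursuit, and its analysis uses the energy argument for that method~\cite{Mallat}.

\begin{theorem}
\label{thm:dimension}
For every integer $L\ge1$, there is a time-invariant polytopic problem with symmetric constraints, a not necessarily symmetric initial and disturbance set, and $n\le12L^5$ states, which has the following properties. It admits a feasible control invariant ensemble containing its initial set. Every convex $\rho$-feasible control invariant ensemble, and every convex $\rho$-feasible tube on a horizon of at least $2L$, requires
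\[
\rho\ \ge\ \frac{\sqrt L}{2}\ \ge\ \frac12\Big(\frac{n}{12}\Big)^{1/10}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shift}, it is sufficient to construct a time-varying example without disturbances that has the horizon $2L$ and at most $4L^4$ states. The three parts below define this problem, prove its feasibility, and establish the lower bound.

\medskip\noindent\textit{Part I.}
Set $m=2L$ and $\tau=1/\sqrt L$, and let $b_1,\ldots,b_m$ be the unit vectors of $\mathbb R^m$. The state consists of vectors $e_j,a_j\in\mathbb R^m$ for $j\in[L]$ and matrices $Q_{jl}\in\mathbb R^{m\times m}$ for $1\le j<l\le L$. Its dimension is $4L^2+2L^3(L-1)\le4L^4$. The initial set $X_0$ consists of all states
\[
e_j=\mathsf E[\xi_j],\qquad Q_{jl}=\mathsf E[\xi_j\xi_l^\tr],\qquad a_j=0,
\]
where $\xi_1,\ldots,\xi_L$ are random vectors in $\{\pm b_1,\ldots,\pm b_m\}$ with an arbitrary joint law. As a linear image of a simplex, $X_0$ is a polytope. The expectation $\mathsf E$ only serves to parameterize this set; the system itself is not stochastic. Round $j\in[L]$ again has two steps.
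\begin{itemize}
\item At time $2j-2$, the vector $e_j$ is measured exactly. The input $u\in\mathbb R^m$ acts by $e_j\leftarrow e_j-u$ and $a_j\leftarrow a_j+u$.
\item At time $2j-1$, the matrices $Q_{jl}$ with $l>j$ are measured with an error of at most $1/m$ in each entry. The input $(u_l)_{l>j}$ acts by $e_l\leftarrow e_l-u_l$. For $j=L$, this step is idle.
\end{itemize}
All entries of the states and inputs must lie in $[-4,4]$. In addition, we require
\begin{equation}
\label{eq:momentConstraints}
\|e_j\|_\infty\le\tau\ \ \text{at time }2j-1,\qquad\qquad
\sum_{j=1}^L\|a_j\|_1\le\sqrt L\ \ \text{at time }2L .
\end{equation}

\medskip\noindent\textit{Part II.}
At time $2j-2$, the controller applies the input with the entries
\[
a_{j,i}=\mathrm{sign}(e_{j,i})\max\{|e_{j,i}|-\tau,0\},
\]
which enforces the first constraint in~\eqref{eq:momentConstraints}. It also stores the vector $\beta_j=\|a_j\|_1\,\mathrm{sign}(a_j)$, where $\mathrm{sign}(0)=0$. At time $2j-1$, it applies $u_l=\hat Q_{jl}^\tr\beta_j$, where $\hat Q_{jl}$ is the measured matrix.

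Fix the measurement errors and a law that represents the initial state. The vectors $\beta_j$ are then constants. Define the random variables $f_j=1-\sum_{r<j}\beta_r^\tr\xi_r$. By construction, the state at time $2j-2$ satisfies
\begin{equation}
\label{eq:residual}
\forall l\ge j,\qquad\big\|e_l-\mathsf E[f_j\xi_l]\big\|_\infty\le\frac1m\sum_{r<j}\|\beta_r\|_1 .
\end{equation}
We show by induction over $j=1,\ldots,L+1$ that
\begin{equation}
\label{eq:energy}
\mathsf E[f_j^2]+\sum_{r<j}\big(\|a_r\|_1^2+\tau\|\beta_r\|_1\big)\ \le\ 1 .
\end{equation}
This is clear for $j=1$. If it holds for some $j\le L$, the right-hand side of~\eqref{eq:residual} is at most $1/(m\tau)=\tau/2$. Thus, $\mathrm{sign}(a_{j,i})\,\mathsf E[f_j\xi_{j,i}]\ge|a_{j,i}|+\tau/2$ whenever $a_{j,i}\ne0$. Multiplying by $\|a_j\|_1$ and summing over these indices gives
\[
\mathsf E[f_j\,\beta_j^\tr\xi_j]\ \ge\ \|a_j\|_1^2+\frac\tau2\|\beta_j\|_1 .
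\]
Since $|\beta_j^\tr\xi_j|\le\|a_j\|_1$, it follows that
\[
\mathsf E[f_{j+1}^2]\ \le\ \mathsf E[f_j^2]-\|a_j\|_1^2-\tau\|\beta_j\|_1,
\]
which completes the induction. In particular, $\sum_j\|a_j\|_1^2\le1$, and the Cauchy--Schwarz inequality yields the second constraint in~\eqref{eq:momentConstraints}. By~\eqref{eq:residual} and~\eqref{eq:energy}, all state entries stay in $[-2,2]$. Each input entry is a difference of two state entries and, hence, lies in $[-4,4]$. Lemma~\ref{lem:policy} shows that the problem is feasible.

\medskip\noindent\textit{Part III.}
Consider a convex $\rho$-feasible tube. For sign vectors $\sigma_1,\ldots,\sigma_j\in\{\pm1\}^m$, let $K_j\subseteq X_0$ be the polytope generated by the laws for which
\begin{itemize}
\item $\xi_1,\ldots,\xi_j$, and the tuple $(\xi_{j+1},\ldots,\xi_L)$ are mutually independent, and
\item $\xi_r$ is uniformly distributed on $\{\sigma_{r,i}b_i\mid i\in[m]\}$ for each $r\le j$.
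\end{itemize}
We choose the signs and offsets $c_j$ inductively such that $K_j+c_j\in\mathfrak X_{2j}$. The $Q$-components of $c_j$ will vanish, and its $a$-components will satisfy $\|a_r\|_1\ge1-\rho\tau$ for $r\le j$ and $a_r=0$ for $r>j$. We start with $K_0=X_0$ and $c_0=0$.

For $z\in\{\pm b_1,\ldots,\pm b_m\}$, let $K_{j-1}(z)\subseteq K_{j-1}$ be generated by those laws for which $\xi_j=z$ almost surely. The vector $e_j$ is constant on $K_{j-1}(z)+c_{j-1}$. Hence, (T2) assigns an input $u(z)$ to this set. If $c$ is the $e_j$-component of $c_{j-1}$, the scaled constraint~\eqref{eq:momentConstraints} gives $\|z+c-u(z)\|_\infty\le\rho\tau$. Consequently,
\[
\forall i\in[m],\qquad b_i^\tr\big(u(b_i)-u(-b_i)\big)\ge2-2\rho\tau .
\]
Set $a(\sigma)=\frac1m\sum_iu(\sigma_ib_i)$. The mean of $\sigma^\tr a(\sigma)$ over all $\sigma\in\{\pm1\}^m$ equals
\[
\frac1{2m}\sum_{i=1}^mb_i^\tr\big(u(b_i)-u(-b_i)\big)\ \ge\ 1-\rho\tau .
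\]
Thus, we can choose $\sigma_j$ such that $a_j=a(\sigma_j)$ satisfies $\|a_j\|_1\ge1-\rho\tau$. Conditioning on $\xi_j$ shows that $K_j\subseteq\frac1m\sum_iK_{j-1}(\sigma_{j,i}b_i)$. By convexity,
\[
K_j+c_{j-1}+B_{2j-2}\,a_j\in\mathfrak X_{2j-1}.
\]
On this set, $Q_{jl}=\frac1m\sigma_j\mathsf E[\xi_l]^\tr$ for $l>j$, so the whole set is consistent with the measurement zero. Applying (T2) once more defines $c_j$ and completes the induction.

Finally, the terminal constraint gives $\rho\sqrt L\ge L(1-\rho\tau)=L-\rho\sqrt L$, which is the claimed bound.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}
This paper has determined how much feasibility can be lost by requiring information ensembles to be convex. The shapes of the reachable information sets always form a convex ensemble, by Lemma~\ref{lem:intrinsic}. The loss arises from averaging their positions across measurement histories. For symmetric constraints and the horizon $N$, its worst case over all dimensions is exactly the factor $2\lfloor N/2\rfloor+1$. For control invariant ensembles, there is no dimension-free bound.

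The lower bounds apply to every method that certifies feasibility by a convex tube, regardless of its templates. The upper bound is an existence result: it does not assert that a particular finite template attains the factor. Two questions remain open. One is the exact growth of the price with the state dimension, for which Theorem~\ref{thm:dimension} provides only a lower bound. The other is whether polynomial growth also occurs for fully symmetric problems.

\begin{thebibliography}{99}
\bibitem{Artstein} Z.~Artstein and S.V.~Rakovi\'c. Set invariance under output feedback: a set-dynamics approach. \emph{International Journal of Systems Science}, 42:539--555, 2011.

\bibitem{BenTal} A.~Ben-Tal, S.~Boyd, and A.~Nemirovski. Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems. \emph{Mathematical Programming}, 107:63--89, 2006.

\bibitem{Bertsekas} D.P.~Bertsekas and I.B.~Rhodes. Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems. \emph{IEEE Transactions on Automatic Control}, 18:117--124, 1973.

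\bibitem{Bertsimas} D.~Bertsimas and V.~Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. \emph{Mathematical Programming}, 134:491--531, 2012.

\bibitem{Blanchini} F.~Blanchini and S.~Miani. \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2nd edition, 2015.

\bibitem{Goulart} P.J.~Goulart and E.C.~Kerrigan. Output feedback receding horizon control of constrained systems. \emph{International Journal of Control}, 80:8--20, 2007.

\bibitem{Gutman} P.-O.~Gutman and M.~Cwikel. Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states. \emph{IEEE Transactions on Automatic Control}, 31:373--376, 1986.

\bibitem{Hoffman} A.J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem{Houska} B.~Houska. Intrinsic separation principles. arXiv:2307.04146, 2023.

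\bibitem{Universal} B.~Houska, M.A.~M\"uller, and M.E.~Villanueva. On universal Minkowski classes of polytopes: theory and applications. arXiv:2610.41966, 2026.

\bibitem{Mallat} S.G.~Mallat and Z.~Zhang. Matching pursuits with time-frequency dictionaries. \emph{IEEE Transactions on Signal Processing}, 41:3397--3415, 1993.

\bibitem{Stoorvogel} A.A.~Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. \emph{IEEE Transactions on Automatic Control}, 40:694--696, 1995.

\bibitem{Traub} J.F.~Traub, G.W.~Wasilkowski, and H.~Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem{Villanueva} M.E.~Villanueva, M.A.~M\"uller, and B.~Houska. Configuration-constrained tube MPC. \emph{Automatica}, 163:111543, 2024.

\bibitem{Witsenhausen} H.S.~Witsenhausen. Sets of possible states of linear systems given perturbed observations. \emph{IEEE Transactions on Automatic Control}, 13:556--558, 1968.
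\end{thebibliography}

\end{document}
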